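# A Convergence Theory of Adaptive Dimensionality Reduction in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensory circuit must learn how many dimensions of its input are worth transmitting, and it must do so one sample at a time. Pehlevan and Chklovskii posed this task as three optimization problems, whose offline optima soft-threshold, hard-threshold or equalize the input covariance spectrum. They derived networks with local learning rules, but the evidence that these networks reach the optima was numerical. Here we prove that the optima are attained online. We analyze the exact discrete-time equalizing network with at least as many interneurons as principal neurons. The input is any stream whose empirical covariance converges at a polynomial rate to a limit with no eigenvalue at the threshold. From almost every initialization, the weights stay bounded and the network selects the optimal dimension and subspace. When that subspace is unique, the weights converge at an explicit power-law rate and this one network solves all three problems: its principal neurons equalize, its interneurons soft-threshold, and the two populations together hard-threshold.

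## 1 Introduction

Early sensory circuits compress their input without being told which of its directions carry signal, or how many. A normative model of such a circuit has two parts: an objective function that specifies the computation, and local learning rules that carry it out. The model is complete only if the rules can be shown to optimize the objective.

For a single neuron, Oja's rule [1] meets this standard, and even its convergence rate is known [2]. For populations, similarity matching yields Hebbian/anti-Hebbian networks whose linearly stable states project onto a principal subspace of prescribed dimension [3, 4]. Pehlevan and Chklovskii [5] made the dimension adaptive by introducing a variance threshold, and they solved three thresholded problems offline. A circuit close to their equalizing network had been proposed by Plumbley [6], who studied its stationary states.

Global results are more recent. For the principal subspace network, convergence of the averaged dynamics was studied by Centorrino, Bullo and Russo [7] under a separation of time scales. Lipshutz and Lipshutz [8] proved it for equal learning rates and almost every initialization. Lipshutz, Pehlevan and Chklovskii [9] proved convergence of the averaged dynamics of a whitening circuit with interneurons. These results leave three gaps.

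1. They concern differential equations driven by the exact covariance, rather than the algorithm that receives the samples.
2. They have no threshold, so the output dimension is fixed in advance.
3. They rely on a gradient flow. With a threshold, interneurons and plastic feedforward synapses together, learning oscillates even near the optimum.

In this paper, we close these gaps for the equalizing network of [5]. Section 2 recalls the offline optima. Section 3 states that they are attained online, from almost every initialization and with explicit rates. We assume neither independent samples, nor a small initial learning rate, nor bounded weights. The Discussion describes what remains open.

## 2 Optimal outputs in the offline setting

Let $X=[x_1,\dots,x_T]\in\mathbb R^{n\times T}$ be the input and $C_T=XX^\top/T$. Let $Y\in\mathbb R^{k\times T}$ and $Z\in\mathbb R^{l\times T}$ be the activities of $k$ principal neurons and $l$ interneurons. For $\alpha,\beta>0$, the three problems of [5] are

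$$\min_Y\ \|X^\top X-Y^\top Y-\alpha TI\|_F^2,\tag{1}$$

$$\min_Y\max_Z\ \|X^\top X-Y^\top Y\|_F^2-\|Y^\top Y-Z^\top Z-\alpha TI\|_F^2,\tag{2}$$

$$\min_Y\max_Z\ \operatorname{Tr}\big(-X^\top XY^\top Y+Y^\top YZ^\top Z+\alpha TY^\top Y-\beta TZ^\top Z\big).\tag{3}$$

Write $X^\top X=T\sum_j\hat\lambda_j\hat v_j\hat v_j^\top$ with decreasing eigenvalues. Suppose that $m$ of the $\hat\lambda_j$ exceed $\alpha$ and none equals it, and put $d=\min(k,m)$. Suppose also that $l\ge d$ and $\hat\lambda_d>\hat\lambda_{d+1}$. Theorems 1–3 of [5] state that the optimal $Y^\top Y$ is

$$T\sum_{j\le d}\psi(\hat\lambda_j)\,\hat v_j\hat v_j^\top,\qquad \psi(\lambda)=\lambda-\alpha,\quad\lambda,\quad\beta,\tag{4}$$

for (1), (2) and (3) respectively. We call these matrices $G_T^{\rm soft}$, $G_T^{\rm hard}$ and $G_T^{\rm eq}$. Problem (3) leaves the nonzero eigenvalues of $Z^\top Z$ undetermined.

## 3 Attaining the optima in the online setting

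We now state three Theorems. Their proofs occupy the Supplementary Material.

### 3.1 Convergence of the equalizing network

The network has feedforward weights $A\in\mathbb R^{k\times n}$ and reciprocal weights $P\in\mathbb R^{k\times l}$ between the two populations. When $x_T$ arrives, the activities settle at the solution of

$$\alpha y_T=A_Tx_T-P_Tz_T,\qquad \beta z_T=P_T^\top y_T.\tag{5}$$

The synapses are then updated locally:

$$A_{T+1}=\frac{A_T+h_Ty_Tx_T^\top}{1+h_T},\qquad P_{T+1}=\frac{P_T+h_Ty_Tz_T^\top}{1+h_T},\qquad h_T=\frac p{T+T_0},\tag{6}$$

where $T_0\ge0$ and $p\ge1$. For $p=1$ this is the algorithm derived in Section 3.3 of [5], with $A=\alpha W^{YX}$ and $P=\alpha W^{YZ}=\beta (W^{ZY})^\top$. A larger $p$ discounts old samples.

The input is any deterministic sequence such that

$$\|C_T-C\|=O(T^{-\omega})\quad\text{for some matrix }C\text{ and some }\omega\in(0,1].\tag{7}$$

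Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $C$, and put $\lambda_j=0$ for $j>n$. Throughout, we assume that $\lambda_m>\alpha>\lambda_{m+1}$ for some $m\ge1$, and we put $d=\min(k,m)$. Eigenvalues may be repeated, zero, or arbitrarily close to $\alpha$.

For $S\subset\{1,\dots,m\}$ with $|S|\le k$, let $\mathcal E_S$ be the set of weights

$$A=\sum_{j\in S}\sqrt{\beta\lambda_j}\;u_jv_j^\top,\qquad P=\sum_{j\in S}\sqrt{\beta(\lambda_j-\alpha)}\;u_jw_j^\top,\tag{8}$$

where $(u_j)$, $(v_j)$, $(w_j)$ are orthonormal systems and $Cv_j=\lambda_jv_j$. With these weights, (5) gives

$$y=\sum_{j\in S}\sqrt{\beta/\lambda_j}\,(v_j^\top x)\,u_j,\qquad z=\sum_{j\in S}\sqrt{1-\alpha/\lambda_j}\,(v_j^\top x)\,w_j.\tag{9}$$

The optimal set is $\mathcal E_*=\mathcal E_{\{1,\dots,d\}}$.

**Theorem 1.** *Assume (7) and $l\ge k$.*

*(i) For every initialization with $\operatorname{rank}P_1=k$, there is an $S$ such that the distance from $(A_T,P_T)$ to $\mathcal E_S$ tends to zero.*

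*(ii) For Lebesgue-almost every $(A_1,P_1)$, this set is $\mathcal E_*$.*

*(iii) Suppose that the set is $\mathcal E_*$ and that $\lambda_d>\lambda_{d+1}$, which is automatic if $k\ge m$. Then the weights converge to a point of $\mathcal E_*$, with error $O(T^{-\nu})$ for every $\nu<\min(\omega,p\gamma)$, where*

$$\gamma=\min\Big\{1-\frac{\lambda_{d+1}}{\max(\alpha,\lambda_k)},\ \ 2\Big(1-\frac\alpha{\lambda_d}\Big)\Big\}.$$

*Remark 1.* The network does not know $m$, and $l\ge k$ guarantees the offline hypothesis $l\ge\min(k,m)$ whatever $m$ is. An exceptional set in (ii) is unavoidable, since $A_1=0$ gives $A_T=0$ for all $T$.

*Remark 2.* Cycling through a finite dataset satisfies (7) with $\omega=1$. By the Marcinkiewicz–Zygmund strong law, i.i.d. samples with a finite moment of order $q\in(2,4)$ satisfy it almost surely with $\omega=1-2/q$. For such samples, and an independent initialization with a density, Theorem 1 holds with probability one. If fourth moments are finite and $p\gamma\ge1/2$, the error is $T^{-1/2+o(1)}$, which matches the exponent of the sample covariance.

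### 3.2 One network solves all three problems

Let $Y$ and $Z$ now collect the outputs emitted up to time $T$. None of them is revised afterwards.

**Theorem 2.** *Assume (7), $l\ge k$ and $\lambda_d>\lambda_{d+1}$. For almost every initialization and every $\nu<\min(\omega,p\gamma,1/2)$, each of*

$$\frac1T\big\|Y^\top Y-G_T^{\rm eq}\big\|_F,\qquad \frac1T\big\|Z^\top Z-G_T^{\rm soft}\big\|_F,\qquad \frac1T\Big\|\frac\alpha\beta Y^\top Y+Z^\top Z-G_T^{\rm hard}\Big\|_F$$

*is $O(T^{-\nu})$.*

The matrices (4) have norm of order $T$, so these are relative errors. In particular, learning removes the indeterminacy of $Z^\top Z$ in (3).

### 3.3 Convergence of the single-layer network

The soft-thresholding network of [5] has symmetric lateral weights $N$ and no interneurons. In our notation, $y_T=F_Tx_T$ with $F_T=(\alpha I+N_T)^{-1}A_T$. The matrix $A_T$ follows (6), and $N_{T+1}=(N_T+h_Ty_Ty_T^\top)/(1+h_T)$. This easier case follows from the same tools.

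**Theorem 3.** *Assume (7) and $\lambda_d>\lambda_{d+1}$, and let $v_1,\dots,v_d$ be leading orthonormal eigenvectors of $C$. For almost every $(A_1,N_1)$ with $N_1\succ0$,*

$$F_T^\top F_T\to\sum_{j\le d}(1-\alpha/\lambda_j)\,v_jv_j^\top.$$

## 4 Discussion and conclusions

We have shown that the three offline optima of [5] are reached by a streaming algorithm with local learning rules. The proof compares two bounds on the time-averaged output variance. If $r$ output dimensions survive, the interneurons keep this variance at or below $r\beta$ (Lemma 4). On the other hand, any recurrent motion with $r$ active dimensions has variance at least $r\beta$, plus a term that measures the motion of the feedforward weights (Lemma 5). That term must therefore vanish.

Three questions remain open.

1. We do not treat $m\le l<k$, where the offline theorem still holds and where the simulations of [5] were run.
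2. We obtain hard-thresholding from the equalizing circuit. We do not prove convergence of the separate hard-thresholding circuit of [5], whose interneurons are coupled to one another.
3. We assume, as the derivation in [5] does, that activities settle between samples and that reciprocal weights are proportional. It would be useful to relax both assumptions.

---

# Supplementary Material

We borrow several general devices: the corrected iterates of Lemma 2 [10], limiting occupation measures [11], monotone indefinite quadratic forms [12], and the stable-manifold approach to avoiding saddles [13]. Identity (S.4) is a thresholded counterpart of the balance identity in [8]. The main new ingredients are Lemmas 3–6.

Dividing $x,z$ by $\sqrt\alpha$, $y$ by $\sqrt\beta$, and $A,P$ by $\sqrt{\alpha\beta}$, we may assume $\alpha=\beta=1$. Put $\theta=(A,P)$ and

$$U=PP^\top,\qquad M=I+U,\qquad F=M^{-1}A,\qquad Q=FCF^\top.$$

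Then $y=Fx$ and $z=P^\top Fx$. Both $\|F\|$ and $\|P^\top F\|$ are at most $\|A\|$. Here $\|\cdot\|$ is the operator norm, and $|\cdot|$ will denote the Euclidean or Frobenius norm.

The averaged dynamics $\dot\theta=g(\theta)$ are

$$\dot A=FC-A,\qquad\dot P=(Q-I)P.\tag{S.1}$$

By the two norm bounds, their flow $\varphi_t$ exists for all $t\ge0$. We work in an eigenbasis of $C$ and write $a_j,f_j$ for the columns of $A,F$. Thus

$$\dot a_j=(\lambda_jM^{-1}-I)a_j.\tag{S.2}$$

Sample $T$ corresponds to time $t_T=\sum_{s<T}\log(1+h_s)=p\log T+O(1)$. In Sections I and II we fix an initialization with $\operatorname{rank}P_1=k$. Constants may depend on it and on the stream.

## I. A PRIORI BOUNDS AND AVERAGING

Assumption (7) gives $\sum_{s\le T}|x_s|^2=O(T)$ and $|x_T|^2=O(T^{1-\omega})$. Put

$$\hat A_T=e^{t_T}A_T,\qquad\hat P_T=e^{t_T}P_T,\qquad\chi_T=h_T|y_T|^2,\qquad\ell_T=\sum_{s<T}\log(1+\chi_s).$$

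By (6),

$$\hat P_{T+1}=(I+h_Ty_Ty_T^\top)\hat P_T,\qquad\det(\hat P_T\hat P_T^\top)=e^{2\ell_T}\det(P_1P_1^\top).\tag{S.3}$$

**Lemma 1.** *Both $\ell_T$ and $|\theta_T|$ are $O(\log T)$.*

*Proof.* The update of $A$ gives two bounds:

$$\|\hat A_{s+1}\|\le(1+h_s|x_s|^2)\|\hat A_s\|,\qquad\|\hat A_{s+1}\|\le\|\hat A_s\|+e^{t_s}\sqrt{\chi_sh_s}\,|x_s|.$$

Since $\sum_{s\le T}h_s|x_s|^2=O(\log T)$, the first shows that $\hat A_T$ grows at most polynomially in $T$. So does $\hat P_T$, because

$$\|\hat P_T\|\le\|P_1\|+\sum_{s<T}h_se^{t_s}\|A_s\|^2|x_s|^2.$$

Hence $\ell_T=O(\log T)$ by (S.3).

Call a step large if $\chi_s>1$. There are $O(\log T)$ large steps before $T$, so the index of the $j$th one grows at least geometrically in $j$. As $h_s|x_s|^2=O(s^{-\omega})$, the product of $1+h_s|x_s|^2$ over all large steps is finite.

Use the first bound at large steps and the second at the others, where $\chi_s\le2\log(1+\chi_s)$. By Cauchy–Schwarz,

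$$\|\hat A_T\|\le c+c\,\ell_T^{1/2}\Big(\sum_{s<T}e^{2t_s}h_s|x_s|^2\Big)^{1/2}=O\big(T^p\sqrt{\log T}\big).$$

Thus $\|A_T\|^2=O(\log T)$, and the bound on $\hat P_T$ gives $\|P_T\|=O(\log T)$. ∎

**Lemma 2.** *(a) There is a piecewise linear curve $\theta(t)=O(1+t)$ satisfying $\dot\theta=g(\theta)+\varepsilon(t)$ such that, for every $\kappa<\omega/p$,*

$$\int_t^\infty|\varepsilon|=O(e^{-\kappa t}),\qquad|\theta(t_T)-\theta_T|=O(e^{-\kappa t_T}).$$

*Along this curve, $\int_0^{t_T}\operatorname{Tr}Q\,dt=\ell_T+O(1)$.*

*(b) If $T\to\infty$ and $t_{T'}-t_T\to L>0$, the map $\theta_T\mapsto\theta_{T'}$ converges to $\varphi_L$ in $C^1$ on compact sets.*

*Proof.* Put $\eta_T=h_T/(1+h_T)$ and $\Gamma(\theta)[\Xi]=(F\Xi,\ F\Xi F^\top P)$. The algorithm reads

$$\theta_{T+1}-\theta_T=\eta_T\big(g(\theta_T)+\Gamma(\theta_T)[x_Tx_T^\top-C]\big).$$

The functions $g,\Gamma$ and their derivatives grow at most polynomially. Let $\Xi_T=\sum_{s<T}(x_sx_s^\top-C)$, which is $O(T^{1-\omega})$, and let $\tilde\theta_T=\theta_T-\eta_T\Gamma(\theta_T)[\Xi_T]$. Then

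$$\tilde\theta_{T+1}-\tilde\theta_T=\eta_Tg(\theta_T)+\big(\eta_T\Gamma(\theta_T)-\eta_{T+1}\Gamma(\theta_{T+1})\big)[\Xi_{T+1}].$$

Define $\theta(t)$ by linear interpolation of $\theta(t_T)=\tilde\theta_T$. Note that $t_{T+1}-t_T=\eta_T+O(T^{-2})$. By Lemma 1, on $[t_T,t_{T+1}]$ we have, up to powers of $\log T$,

$$|\theta(t)-\theta_T|\lesssim T^{-\omega},\qquad\int_{t_T}^{t_{T+1}}|\varepsilon|\lesssim T^{-1-\omega}(1+|x_T|^2).$$

Summation gives the first two estimates.

The same correction, with $\operatorname{Tr}(F\Xi F^\top)$ in place of $\Gamma$, gives $\sum_{s<T}\eta_s|y_s|^2=\int_0^{t_T}\operatorname{Tr}Q+O(1)$. This sum differs from $\ell_T$ by at most $\sum_s(\chi_s^2+h_s\chi_s)$, which is finite by Lemma 1. This proves (a).

For (b), the state together with a tangent vector obeys a recursion of the same form. Apply the correction until the first exit from a large ball. The estimates are uniform inside the ball, and the step lengths tend to zero. Gronwall's inequality shows that for large $T$ no exit occurs, and that the pair converges uniformly to the solution of (S.1) and its variational equation. ∎

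We call a function of $t$ *exponentially small* if it is $O(e^{-\kappa t})$ for some $\kappa>0$. We call it *negligible* if the integral of its norm over $[t,\infty)$ is exponentially small. Both properties survive multiplication by a polynomially bounded function. If $v\ge0$ and $\dot v\le-cv+\text{negligible}$ with $c>0$, then $v$ is exponentially small.

## II. AN UPPER BOUND ON THE OUTPUT VARIANCE

In this Section all quantities are evaluated along the curve of Lemma 2. Since $M\succeq I$, equation (S.2) shows that the columns $a_j$ with $j>m$ are exponentially small.

Under (S.1), we have $(AA^\top)^{\cdot}=QM+MQ-2AA^\top$ and $\dot U=QU+UQ-2U$. Define the positive semidefinite matrix $D(t)=2\int_0^te^{-2(t-s)}Q(s)\,ds$. Subtracting the two equations gives

$$\dot D=2Q-2D,\qquad AA^\top=U+D+\text{exponentially small}.\tag{S.4}$$

Let $\delta_1\ge\dots\ge\delta_k$ be the eigenvalues of $D$. Let $\mu_t$ be the distribution of $\theta(s)$ when $s$ is uniform on $[0,t]$.

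**Lemma 3.** *There is an integer $r\in[0,k]$ with the following properties.*

*(a) For $i\le r$, eventually $\delta_i\ge c(1+t)^{-2}$ with $c>0$. For $i>r$, $\delta_i$ is exponentially small.*

*(b) The measures $\mu_t$ have bounded second moments. Each of their weak limits as $t\to\infty$ is concentrated on states with $\operatorname{rank}A\ge r$ and $a_j=0$ for $j>m$.*

*Proof.* (a) Let $Dv=\delta v$ with $|v|=1$. Put $q=M^{-1}v$ and $\zeta=1-v^\top M^{-1}v\ge0$. Then

$$q^\top Dq\ge2q^\top Dv-v^\top Dv=\delta-2\delta\zeta,\qquad q^\top Uq=v^\top M^{-1}(I-M^{-1})v\ge\frac\zeta{\|M\|}.$$

So $q^\top(D+U)q\ge\delta$ whenever $\delta\le1/(2\|M\|)$. By (S.4) and the decay of the columns with $j>m$, there is a $\kappa>0$ such that

$$v^\top Qv=q^\top ACA^\top q\ge\lambda_m\,q^\top(D+U)q-O(e^{-2\kappa t}).$$

The eigenvalues are locally Lipschitz. Almost everywhere, $\dot\delta_i=v^\top\dot Dv$ for some corresponding unit eigenvector $v$. Hence $\dot\delta_i\ge-2\delta_i$ always, and for large $t$,

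$$\dot\delta_i\ge(\lambda_m-1)\delta_i\qquad\text{whenever}\qquad\tfrac12e^{-\kappa t}\le\delta_i\le\frac1{2\|M\|}.\tag{S.5}$$

The upper limit in (S.5) is at least $2c(1+t)^{-2}$ for some $c>0$. If $\delta_i\ge e^{-\kappa t}$ at one sufficiently late time, then $\delta_i$ reaches the decreasing curve $c(1+t)^{-2}$ and stays above it. Otherwise $\delta_i$ is exponentially small. Let $r$ count the indices of the first kind.

(b) We have

$$\frac d{dt}|A|^2\le|FC|^2-|A|^2+\text{negligible}\le\lambda_1\operatorname{Tr}Q-|A|^2+\text{negligible}.$$

By Lemmas 1 and 2, $\int_0^t\operatorname{Tr}Q=O(1+t)$. By (S.4), $|P|^2\le|A|^2+o(1)$. The second moments are therefore bounded. The assertion about $a_j$ follows from the decay of these columns.

For the rank, assume $r\ge1$ and fix a large number $b$. The function $\log\min(\delta_r,1/(2b))$ is bounded above. For large $t$, its derivative is at least

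$$(\lambda_m-1)\,\mathbf 1\{\delta_r<1/(2b)\}-(\lambda_m+1)\,\mathbf 1\{\|M\|>b\}.$$

The fraction of time with $\|M\|>b$ is $O(1/b)$, by the moment bound. Hence the limiting fraction with $\delta_r<1/(2b)$ is also $O(1/b)$. By (S.4), every weak limit gives mass $O(1/b)$ to the open set where the $r$th eigenvalue of $AA^\top$ is below $1/(4b)$. Let $b\to\infty$. ∎

**Lemma 4.** *With the same $r$, $\ \int_0^t\operatorname{Tr}Q\le rt+o(t)$.*

*Proof.* We first find a fixed orthogonal projector $\Pi$ of rank $k-r$ such that $\Pi D(j)\Pi$ is exponentially small at integer times $j$. For $r=0$ take $\Pi=I$, and for $r=k$ take $\Pi=0$.

Otherwise, let $\Pi_j$ project onto the last $k-r$ eigenvectors of $D(j)$. Since $\delta_r(j)(I-\Pi_j)\preceq D(j)\preceq e^2D(j+1)$,

$$\|\Pi_{j+1}-\Pi_j\|^2=\|(I-\Pi_j)\Pi_{j+1}\|^2\le e^2\,\delta_{r+1}(j+1)/\delta_r(j).$$

By Lemma 3, the $\Pi_j$ converge exponentially, and their limit has the required property.

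The definition of $D$ now shows that $\Pi Q\Pi$ is negligible. By Cauchy–Schwarz, so is $\Pi FC$. Hence $\Pi A$ is exponentially small by (S.1). The same follows for $\Pi P$ by (S.4), and then for $\Pi F=\Pi A-\Pi PP^\top F$. Returning to the iterates through Lemma 2, we find $T_1$ such that

$$\sum_{T\ge T_1}h_T|\Pi y_T|^2\le\tfrac14.$$

Take a unit vector $q_{T_1}$ in the range of $\Pi$, and define $q_{T+1}=(I+h_Ty_Ty_T^\top)^{-1}q_T$. Then

$$q_T-q_{T+1}=h_T(y_T^\top q_{T+1})\,y_T,\qquad|q_T|^2\ge|q_{T+1}|^2+2h_T(y_T^\top q_{T+1})^2.$$

Thus $\sum h_T(y_T^\top q_{T+1})^2\le\frac12$, and Cauchy–Schwarz gives $|\Pi(q_T-q_{T_1})|\le8^{-1/2}$. So $|q_T|\ge\frac12$ for all $T\ge T_1$.

By (S.3), $\hat P_T^\top q_T$ is constant. Hence $\hat P_T^\top$ is uniformly bounded on a subspace of dimension $k-r$, and $k-r$ singular values of $\hat P_T$ are bounded. The other $r$ are $O(e^{t_T}\log T)$. The determinant in (S.3) gives $\ell_T\le rt_T+o(t_T)$, and Lemma 2(a) completes the proof. ∎

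## III. A LOWER BOUND ON THE OUTPUT VARIANCE

Define $\mathcal K(\theta)=\sum_{j\le m}|\lambda_jf_j-a_j|^2/\lambda_j$. It does not depend on the choice of eigenbasis, and under (S.1) it equals $\sum_{j\le m}|\dot a_j|^2/\lambda_j$.

**Lemma 5.** *Let $\theta(t)$ solve (S.1) exactly, with $a_j=0$ for $j>m$. Suppose that $\theta(s_N)\to\theta(0)$ for some sequence $s_N\to\infty$. Then*

$$\int_0^{s_N}(\operatorname{Tr}Q-\mathcal K)\,dt\ge s_N\operatorname{rank}A(0)-o(1).$$

*Proof.* Squaring $\lambda_jf_j=\dot a_j+a_j$ and summing gives

$$\operatorname{Tr}Q-\mathcal K=\sum_{j\le m}\frac1{\lambda_j}\Big(|a_j|^2+\frac d{dt}|a_j|^2\Big).$$

Choose the eigenbasis so that the nonzero columns of $A(0)$ that share an eigenvalue are linearly independent. They remain independent, since they solve the same linear equation (S.2). At least $\operatorname{rank}A(0)$ columns are nonzero. It is therefore enough to fix a nonzero column $a=a_j$, with $\lambda=\lambda_j>1$, and prove

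$$\int_0^{s_N}(|a|^2-\lambda)\,dt\ge-o(1).\tag{S.6}$$

**1. An identity for adjoint solutions.** Let $\mathcal I$ index the nonzero columns with eigenvalue $\lambda$. Let $b$ solve $\dot b=(I-\lambda M^{-1})b$. Then

$$\frac d{dt}\,a_i^\top b=(\lambda_i-\lambda)f_i^\top b,\qquad\frac d{dt}|b|^2=2|b|^2-2\lambda\,b^\top M^{-1}b.$$

Using $UM^{-1}=I-M^{-1}$ and $Uf_i=a_i-f_i$, we also get

$$\frac d{dt}\,b^\top Ub=-2\lambda\,b^\top(I-M^{-1})b+2\sum_i\lambda_i(a_i^\top b)(f_i^\top b)-2b^\top Qb.$$

Define

$$H=U+\frac\lambda2I-\sum_{i:\,\lambda_i\ne\lambda}\frac{\lambda_i}{\lambda_i-\lambda}\,a_ia_i^\top,\qquad B=I+(\lambda-2)M^{-1}.$$

The matrix $B=(I-M^{-1})+(\lambda-1)M^{-1}$ is positive definite. The three derivatives combine to give

$$\frac d{dt}\,b^\top Hb=-\lambda\,b^\top Bb-2b^\top Qb+2\lambda\sum_{i\in\mathcal I}(a_i^\top b)(f_i^\top b).\tag{S.7}$$

**2. A differential inequality.** For $i\in\mathcal I$, the product $a_i^\top b$ is constant. The adjoint equation therefore transports the affine spaces

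$$\mathcal B(t)=\{b:\ a^\top b=\lambda,\ \ a_i^\top b=0\text{ for }i\in\mathcal I\setminus\{j\}\}$$

onto one another. For $b\in\mathcal B(t)$, put $\phi=a^\top M^{-1}b$. The last term of (S.7) equals $2\lambda^2\phi$. Moreover,

$$b^\top Qb\ge\lambda\phi^2,\qquad b^\top Bb\ge2a^\top Bb-a^\top Ba=2\lambda+2(\lambda-2)\phi-a^\top Ba.$$

Substitution yields

$$\frac d{dt}\,b^\top Hb\le\lambda\,a^\top Ba-2\lambda(\lambda-1)-2\lambda(\phi-1)^2.$$

By (S.2), $\lambda a^\top Ba=2(\lambda-1)|a|^2+(\lambda/2-1)\frac d{dt}|a|^2$. Hence

$$\frac d{dt}\Big[b^\top Hb-\Big(\frac\lambda2-1\Big)|a|^2\Big]\le2(\lambda-1)\big(|a|^2-\lambda\big).\tag{S.8}$$

**3. Eliminating $b$.** Let $\mathcal B_0(t)=\{b:a_i^\top b=0\text{ for }i\in\mathcal I\}$ be the linear space parallel to $\mathcal B(t)$. By (S.7), $b^\top Hb$ strictly decreases along nonzero adjoint solutions in $\mathcal B_0$. Let $n_+$ and $n_0$ be the positive index and the nullity of this form on $\mathcal B_0$. Transporting a maximal nonnegative subspace backwards gives

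$$n_+(s)\ge n_+(t)+n_0(t)\qquad\text{for }s<t.$$

The space $\mathcal B_0$ depends continuously on the state, and the positive index is lower semicontinuous. So $n_+(s_N)\ge n_+(0)$ for large $N$. It follows that $n_+$ is constant and that $n_0(t)=0$ for every $t>0$.

Thus, for $t>0$, the function $b^\top Hb$ has a unique critical point on $\mathcal B(t)$. The critical value $V(t)$ is a smooth function of the state near $\theta(t)$. Parametrize $\mathcal B(t)$ by $\mathcal B(0)$ through the adjoint equation. The motion of a critical point does not contribute to the derivative of the critical value. Hence $\dot V$ equals the derivative of $b^\top Hb$ along the adjoint solution through that point, and (S.8) holds with $V$ in place of $b^\top Hb$.

Integrate from $1$ to $s_N+1$. The boundary terms cancel in the limit, because $\theta(s_N+1)\to\theta(1)$. Shifting the interval of integration back by one changes the integral by $o(1)$. This proves (S.6). ∎

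## IV. DYNAMICS NEAR THE FIXED POINTS

Each $\mathcal E_S$ consists of fixed points of (S.1). It is a single orbit of the compact group $O(k)\times O(l)\times\{O\in O(n):OC=CO\}$, which acts isometrically and commutes with the flow.

Put $G=A^\top A$, $K=A^\top M^{-1}A$ and $\Phi=F^\top F$. Since $F^\top UF=K-\Phi$, equation (S.1) gives

$$\dot G=CK+KC-2G,\qquad\dot K=\Phi C(I-K)+(I-K)C\Phi+2(\Phi C\Phi-\Phi).\tag{S.9}$$

**Lemma 6.** *Let $R=C^{1/2}(I-K)C^{1/2}-I$, and let $R_+$ be its positive part. The $C^1$ function $\mathcal L=\operatorname{Tr}R_+^2$ is nonincreasing under (S.1). Where $\dot{\mathcal L}=0$, every $v$ with $Rv=\rho v$ and $\rho>0$ satisfies $Cv=(1+\rho)v$ and $Av=0$.*

*Proof.* Put $\Psi=C^{1/2}\Phi C^{1/2}\succeq0$. Then (S.9) becomes $\dot R=-\Psi R-R\Psi-2\Psi^2$. Hence

$$\dot{\mathcal L}=-4\operatorname{Tr}(\Psi R_+^2)-4\operatorname{Tr}(\Psi^2R_+)\le0.$$

Equality forces $\Psi v=0$, that is, $AC^{1/2}v=0$. Then $Rv=(C-I)v$, and both assertions follow. ∎

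**Lemma 7.** *Consider (S.1) with only the columns in $S\subset\{1,\dots,m\}$ present, so that $C=\operatorname{diag}(\lambda_j)_{j\in S}$. Put*

$$\Pi=I-AG^{-1}A^\top,\qquad E=\Pi P,\qquad\Delta=(K-I,\ G-C,\ E).$$

*For bounded $\theta$ and small $\Delta$,*

$$g(\theta)=O(|\Delta|),\qquad\dot\Delta=J\Delta+O(|\Delta|^2).$$

*Here $J$ is a constant linear map whose eigenvalues have real parts $-1$ and $-(2-1/\lambda_i-1/\lambda_j)$, for $i,j\in S$. If $\Delta=0$, then $\theta$ has the form (8).*

*Proof.* From $F=A-UF$ we get $\Pi F=-EP^\top F$. Hence

$$F=AG^{-1}K+\Pi F=AC^{-1}+O(|\Delta|),\qquad\Phi=KG^{-1}K+O(|\Delta|^2).$$

It follows that $Q=I-\Pi+O(|\Delta|)$, and so $g=O(|\Delta|)$. If $\Delta=0$, then $A^\top A=C$, $MA=AC$ and $\Pi P=0$. These relations give (8).

Differentiating $\Pi P$ and using $\Pi\dot A=\Pi FC$, we find

$$\dot E=-E+(\Pi F)\,C\,(F-AG^{-1})^\top P-AG^{-1}C\,(\Pi F)^\top E=-E+O(|\Delta|^2).$$

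Put $\sigma=1/\lambda_i+1/\lambda_j$. By (S.9), the $(i,j)$ entries of $K-I$ and $G-C$ evolve, to first order, under the matrix

$$\begin{pmatrix}2\sigma-2&-2/(\lambda_i\lambda_j)\\ \lambda_i+\lambda_j&-2\end{pmatrix}.$$

Its characteristic polynomial is $z^2+qz+q$, with $q=4-2\sigma\in(0,4)$. The roots are nonreal, with real part $-q/2$. ∎

## V. PROOF OF THEOREM 1 – CONVERGENCE OF THE EQUALIZING NETWORK

Let $\theta(t)$ be the curve of Lemma 2.

**1. Some limit point lies in a set $\mathcal E_S$.** By Lemma 3, the measures $\mu_t$ have a subsequential weak limit $\mu$ with finite second moment. Fix $s\ge0$. By Gronwall's inequality, $\theta(t+s)-\varphi_s(\theta(t))\to0$ as $t\to\infty$ through times at which $\theta(t)$ lies in a given compact set. Together with tightness, this shows that $\mu$ is invariant under $\varphi_s$.

Both $\operatorname{Tr}Q$ and $\mathcal K$ are $O(|A|^2)$, so they are $\mu$-integrable. By Poincaré's theorem, $\mu$-almost every point is recurrent. Birkhoff's theorem, Lemma 5 and Lemma 3(b) give

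$$\int(\operatorname{Tr}Q-\mathcal K)\,d\mu\ge r.$$

Since $\operatorname{Tr}Q$ is continuous and nonnegative, Lemma 4 gives $\int\operatorname{Tr}Q\,d\mu\le r$. So $\mathcal K$ vanishes on the support of $\mu$. This support is forward invariant and consists of limit points of $\theta(t)$.

Follow the exact solution through a recurrent point of the support. Along it, $A$ is constant and $Ma_j=\lambda_ja_j$. The range of $A$ is therefore invariant under $U$ and $Q$, and on this range $U$ is constant and positive definite. There, the equation $0=\dot U=(Q-I)U+U(Q-I)$ forces $Q=I$.

On the orthogonal complement we have $Q=0$. The corresponding component of $P$ decays, so by recurrence it is zero.

Columns with different eigenvalues are orthogonal, being eigenvectors of $M$. We may choose the eigenbasis so that all columns are orthogonal. Since $Q=\sum_{j\le m}a_ja_j^\top/\lambda_j$ is a projector, every nonzero column has $|a_j|^2=\lambda_j$. The point thus has the form (8) for some $S$.

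**2. The whole curve approaches $\mathcal E_S$.** By Lemma 6, $\frac d{dt}\mathcal L(\theta(t))$ is bounded above by a negligible function. Hence $\mathcal L(\theta(t))$ converges.

Suppose that the distance to $\mathcal E_S$ does not tend to zero. For every small $\rho>0$, there are then arbitrarily late intervals on which the distance starts at $o(1)$, stays at most $\rho$, and ends at $\rho$. Their lengths tend to infinity, because $\mathcal E_S$ consists of fixed points.

Shift the right endpoints to time zero and pass to a limit. We obtain an exact solution $\bar\theta$ on $(-\infty,0]$ that stays within $\rho$ of $\mathcal E_S$ and is at distance exactly $\rho$ at time zero. Along it, $\mathcal L$ is constant and $a_j=0$ for $j>m$.

On $\mathcal E_S$, the eigenvalues of $R$ are $-1$ for $j\in S$ and $\lambda_j-1\ne0$ for $j\notin S$. By Lemma 6, the positive eigenvalues of $R$ at $\bar\theta(0)$ belong to the finite spectrum of $C-I$. For small $\rho$ they are therefore exactly the numbers $\lambda_j-1$ with $j\le m$ and $j\notin S$, counted with multiplicity. By the same lemma, we can choose the eigenbasis of $C$ so that $a_j(0)=0$ for all $j\notin S$. By (S.2), these columns vanish for all $t\le0$, and Lemma 7 applies.

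On $\mathcal E_S$, the matrix $K$ is a projector of rank $|S|$, we have $G=CK$, and $P$ has the same range as $A$. Closeness to $\mathcal E_S$ therefore gives $\Delta=O(\rho)$ for all $t\le0$. As $J$ is stable, a suitable norm of $\Delta$ contracts exponentially while $\Delta$ is small. Letting the initial time tend to $-\infty$ gives $\Delta(0)=0$. Thus $\bar\theta(0)\in\mathcal E_S$, a contradiction. This proves (i).

**3. Suboptimal sets are unstable.** Let $e\in\mathcal E_S\ne\mathcal E_*$. Then $C$ has an eigenvector $v$ with $Av=0$ whose eigenvalue $\lambda$ exceeds the smallest eigenvalue of $M$. Indeed, if $|S|<d$, then $M$ has eigenvalue $1$ and some $\lambda_j>1$ is omitted. If $|S|=d$, some omitted eigenvalue exceeds a retained one.

For a perturbation $\delta A$, the linearized flow contains the closed equation

$$\frac d{dt}(\delta A\,v)=(\lambda M^{-1}-I)\,\delta A\,v.$$

Hence the Jacobian $g'(e)$ has a positive eigenvalue.

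Let $\Pi_e$ be the spectral projector of $g'(e)$ for the eigenvalues with positive real part, and define the cone

$$\mathcal C_e=\{\xi:\ |\xi-\Pi_e\xi|\le|\Pi_e\xi|\}.$$

The Jacobians on $\mathcal E_S$ are orthogonally conjugate, and $\Pi_e$ is continuous in $e$. Choose $L$ so that $\exp(Lg'(e))$ maps $\mathcal C_e\setminus\{0\}$ into the interior of $\mathcal C_e$ and at least triples lengths there.

By compactness, there is a $\rho_0>0$ with the following property. If $e,e'\in\mathcal E_S$ and $|e-e'|\le\rho_0$, then every matrix within $\rho_0$ of $\exp(Lg'(e))$ maps $\mathcal C_e$ into $\mathcal C_{e'}$ and at least doubles lengths on $\mathcal C_e$.

**4. Suboptimal sets attract a null set.** Choose indices $T_i$ with $t_{T_{i+1}}-t_{T_i}\to L$. Let $\Theta_i$ be the map from the weights at step $T_i$ to those at step $T_{i+1}$. By Lemma 2(b), there are $\rho\in(0,\rho_0)$ and $\rho'\in(0,\rho/8)$ such that, for all large $i$:

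- the Jacobian of $\Theta_i$ is within $\rho_0$ of $\exp(Lg'(e))$ on the ball of radius $\rho$ about any $e\in\mathcal E_S$;
- $|\Theta_i(\theta)-\theta|\le\rho/8$ whenever $\theta$ is within $\rho'$ of $\mathcal E_S$.

For such $i$, let $\mathcal N_i$ be the closed set of states at step $T_i$ whose orbits are within $\rho'$ of $\mathcal E_S$ at every step $T_j$ with $j\ge i$.

Suppose that two points of $\mathcal N_i$ lie within $\rho/4$ of some $e_i\in\mathcal E_S$ and differ by a nonzero vector in the range of $\Pi_{e_i}$. Let $\xi_j$ be the difference of their orbits at step $T_j$. For $j>i$, let $e_j\in\mathcal E_S$ be a nearest point to the first orbit at that step. Then $|e_{j+1}-e_j|\le\rho_0$.

If $\xi_j\in\mathcal C_{e_j}$ and $|\xi_j|\le\rho/2$, integrating the Jacobian along the connecting segment gives

$$\xi_{j+1}\in\mathcal C_{e_{j+1}},\qquad2|\xi_j|\le|\xi_{j+1}|\le|\xi_j|+\rho/4.$$

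These inequalities imply $|\xi_{j+1}|\le\rho/2$. By induction, $|\xi_j|$ doubles at every step while remaining bounded, which is impossible.

Each such ball thus contains at most one point of $\mathcal N_i$ on every translate of the range of $\Pi_{e_i}$. Finitely many of the balls cover $\mathcal N_i$, so $\mathcal N_i$ is null by Fubini's theorem.

Each step of the algorithm is a real-analytic map of the weights. At $A=0$, its derivative is

$$(\delta A,\delta P)\mapsto\frac{(\delta A+h_TM^{-1}\delta A\,x_Tx_T^\top,\ \delta P)}{1+h_T},$$

which is positive definite. The Jacobian determinant is therefore a nonzero analytic function. Off its null zero set, the map is a local diffeomorphism. Hence preimages of null sets are null.

An orbit that approaches $\mathcal E_S$ enters some $\mathcal N_i$, so the corresponding initializations form a null set. There are finitely many $S$, and $\operatorname{rank}P_1=k$ almost everywhere. This proves (ii).

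**5. The rate.** Fix $0<\kappa<\min(\omega/p,\gamma)$. The smallest eigenvalue of $M$ tends to $\max(1,\lambda_k)$. For $j>d$, equation (S.2) gives

$$\frac d{dt}|a_j|\le-(\gamma-o(1))|a_j|+|\varepsilon|,$$

so $a_j=O(e^{-\kappa t})$.

The first $d$ columns and $P$ therefore solve the system of Lemma 7 with a forcing $\varepsilon'$ that satisfies $\int_t^\infty|\varepsilon'|=O(e^{-\kappa t})$. Since $\lambda_d>\lambda_{d+1}$, convergence to $\mathcal E_*$ implies $\Delta\to0$.

As $\gamma\le1$, all eigenvalues of $J$ have real part at most $-\gamma$. Take $\kappa<\kappa'<\gamma$. In a suitable norm, $\frac d{dt}|\Delta|\le-\kappa'|\Delta|+c|\varepsilon'|$ for large $t$. Thus $\Delta=O(e^{-\kappa t})$, and Lemma 7 gives $\int_t^\infty|\dot\theta|=O(e^{-\kappa t})$. Finally, $e^{-\kappa t_T}=O(T^{-p\kappa})$, which proves (iii). ∎

## VI. PROOF OF THEOREM 2 – ATTAINMENT OF THE THREE OPTIMA

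We return to the original units. By Theorem 1, $|y_s-F_*x_s|\le cs^{-\nu}|x_s|$, where $F_*$ is the first filter in (9) with $S=\{1,\dots,d\}$. Since $\nu<1/2$, summation gives $\|Y-F_*X\|_F^2=O(T^{1-2\nu})$. Also $\|X\|_F^2=O(T)$. Hence

$$\|Y^\top Y-X^\top F_*^\top F_*X\|_F=O(T^{1-\nu}).$$

For each $\psi$ in (4), put

$$\Omega_\psi(C)=\sum_{j\le d}\frac{\psi(\lambda_j)}{\lambda_j}\,v_jv_j^\top.$$

Because $\lambda_d>\lambda_{d+1}$, this is a smooth function of the covariance near $C$. Thus $\Omega_\psi(C_T)-\Omega_\psi(C)=O(T^{-\omega})$. For large $T$, exactly $m$ eigenvalues of $C_T$ exceed $\alpha$, and the matrix (4) equals $X^\top\Omega_\psi(C_T)X$.

By (9), $F_*^\top F_*=\Omega_\psi(C)$ for $\psi=\beta$. This gives the first estimate. The second filter in (9) corresponds to $\psi(\lambda)=\lambda-\alpha$, and the same argument gives the second estimate. The third follows from $G_T^{\rm hard}=\frac\alpha\beta G_T^{\rm eq}+G_T^{\rm soft}$. ∎

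## VII. PROOF OF THEOREM 3 – CONVERGENCE OF THE SINGLE-LAYER NETWORK

Rescale so that $\alpha=1$, and now put $M=I+N$. We have

$$A_T=e^{-t_T}A_1+\sum_{s<T}c_sy_sx_s^\top,\qquad N_T=e^{-t_T}N_1+\sum_{s<T}c_sy_sy_s^\top,$$

where $c_s=h_se^{t_s-t_T}=O(1/T)$. Cauchy–Schwarz gives $|A_T^\top v|^2\le c\,v^\top M_Tv$ for every $v$. Taking $v=M_T^{-1}u$ shows that $F_T$ is bounded. Hence $A_T$ and $N_T$ are bounded.

The correction in Lemma 2 now gives, for large $t$, a bounded curve that solves $\dot A=FC-A$, $\dot N=Q-N$ up to a negligible term. Along exact solutions,

$$M\dot F=FC-(I+Q)F,\qquad\frac d{dt}\big(|I+Q|^2-2|FC|^2\big)=-4\operatorname{Tr}(\dot F^\top M\dot FC)\le0.$$

So $|I+Q|^2-2|FC|^2$ converges along the curve. Every limit point lies on a bounded exact solution, defined for all real $t$, on which this function is constant. On that solution $FC$ and $Q$ are constant, and boundedness forces $A=FC$ and $N=Q$. Thus $(I+Q)F=FC$.

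Choose an eigenbasis of $C$ in which the columns of $F$ are orthogonal. Each nonzero column satisfies $1+\lambda_j|f_j|^2=\lambda_j$. Therefore

$$F=\sum_{j\in S}\sqrt{1-1/\lambda_j}\;u_jv_j^\top\quad\text{for some }S\subset\{1,\dots,m\}\text{ with }|S|\le k.$$

These fixed points form finitely many disjoint compact group orbits. The limit set is connected, so it lies in one of them.

Equation (S.2) and the spectrum of $M$ at the fixed points are the same as for the equalizing network. Each update is analytic on the connected domain $N\succ0$, with invertible derivative at $A=0$. Steps 3 and 4 of Section V therefore apply, and the suboptimal orbits attract only a null set of initializations. ∎
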